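\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\Lat}{\mathcal{L}_n^k}

\title{Deterministic, Randomized, and Quantum Query Complexity of Single-Valued Problems on Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query algorithms for Tarski fixed points work under the promise that the unknown function is monotone. Promises are what make exponential randomized and quantum speedups possible, and we ask whether this one can be exploited. Consider any problem with exactly one correct answer for every monotone function from a poset with $N$ elements to $\{0,1\}$. We prove that its deterministic, randomized, and quantum query complexities satisfy $D=O(R^3)$ and $D=O(Q^4\log N)$. The classical theorems for total functions are the case where the poset is an antichain, and there the logarithm is absent. For general posets our quantum bound is tight up to a factor polylogarithmic in $Q$. Both bounds hold for every promise given by a 2-CNF formula, and both fail for 3-CNF formulas.

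For single-valued problems on the monotone self-maps of the $k$-dimensional grid of side length $n$, we obtain $D=O(k^3\log n\cdot\min\{R^3,Q^4\})$. This covers Tarski algorithms that return a canonical fixed point, but not those whose output may vary between runs. Together with a recent lower bound of Chen et al., our results also show that no rule for selecting a Tarski fixed point has certificates of size polynomial in $k$ and $\log n$.
\end{abstract}

\section{Introduction}

By the Knaster--Tarski theorem \cite{Tar55}, a monotone map from a complete lattice to itself has a fixed point. The algorithmic side of the theorem is usually studied on the grid $\Lat=\{0,\ldots,n-1\}^k$, ordered coordinatewise. An algorithm learns about an unknown monotone $f:\Lat\to\Lat$ by submitting a vertex $v$ and receiving $f(v)$. The task of finding any fixed point is called $TARSKI(n,k)$. One may also ask for the least fixed point, for the number of fixed points, or for the value of a nested fixed point expression.

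A recurring question in this model is how much randomness helps. Br\^anzei, Phillips, and Recker \cite{BPR24} showed that on the Boolean hypercube it saves at most a constant factor: $TARSKI(2,k)$ takes $\Theta(k)$ queries with or without it. Later work has treated deterministic, randomized, and quantum algorithms with separate arguments, each tied to a particular family of hard functions.

For problems without a promise there is a general answer. Every total Boolean function satisfies $D=O(R^3)$ \cite{Nis91} and $D=O(Q^4)$ \cite{ABKRT21}, where $D$, $R$, and $Q$ are its deterministic, randomized, and quantum query complexities. These theorems do not apply to an oracle that is promised to be monotone, and under other promises the gaps can be exponential. In this paper we prove their counterparts for monotone oracles.

\subsection{Our Contributions}

\begin{definition}[Single-valued problem]
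A \emph{promise} is a nonempty finite set $S$ of functions on a common finite domain. A \emph{single-valued problem} on $S$ is a map $P$ from $S$ to an arbitrary set of outputs. The task is to compute $P(f)$ from queries to an unknown $f\in S$.
\end{definition}

We write $D(P)$, $R(P)$, and $Q(P)$ for the worst-case number of queries, allowing error probability $1/3$ in the last two cases. Counting expected queries with success probability $9/10$, as in \cite{BPR24}, changes $R$ by at most a constant factor. The certificate complexity $C(P)$ is the least $c$ such that every $f\in S$ has at most $c$ points whose values, together with the promise, determine $P(f)$. We count queries only; our algorithms are not time-efficient.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $S$ be the set of all monotone functions from a poset with $N\ge2$ elements to $\{0,1\}$. More generally, let $S\subseteq\{0,1\}^N$ be the solution set of any satisfiable 2-CNF formula. Then every single-valued problem $P$ on $S$ satisfies
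\[
D(P)=O\bigl(R(P)^3\bigr)\qquad\text{and}\qquad D(P)=O\bigl(Q(P)^4\log N\bigr).
\]
The implied constants are absolute.
\end{theorem}

The problem $P$ is arbitrary and need not be monotone itself, but it must be defined on all of $S$. When the poset is an antichain there is no promise, and the first bound is Nisan's theorem. Thus that theorem holds for every poset, with no dependence on its size. The quantum theorem does change: the factor $\log N$ is necessary.

\begin{theorem}\label{thm:tight}
The following hold.
\begin{enumerate}
\item[(a)] For each $m\ge1$, there is a problem $G$ on the monotone Boolean functions on a poset with $3\cdot2^m$ elements such that $Q(G)\le3$ and $R(G)\ge m-2$.
\item[(b)] There are arbitrarily large $q$ such that, for all sufficiently large $N$, some problem $P$ on the monotone Boolean functions on a poset with at most $N$ elements has $Q(P)=O(q)$ and $D(P)\ge q^4\log N/\operatorname{polylog}(q)$.
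\item[(c)] For infinitely many $N$, there is a problem $P$ on the solution set of a 3-CNF formula with $N$ variables such that $R(P)\le4$ and $D(P)=\Omega(\sqrt N)$.
\end{enumerate}
All three problems are single-valued, with Boolean output.
\end{theorem}

Next we turn to the oracle of the Tarski problem, where one query returns a whole vector.

\begin{theorem}\label{thm:grid}
Let $X$ be a nonempty finite poset and let $n\ge2$. Every single-valued problem $P$ on the set of all monotone functions $f:X\to\Lat$ satisfies
\[
D(P)=O\Bigl(k^2\log(kn|X|)\cdot\min\bigl\{R(P)^3,\;Q(P)^4,\;C(P)^3\bigr\}\Bigr).
\]
For $X=\Lat$, the factor in front of the minimum is $O(k^3\log n)$.
\end{theorem}

This applies, for instance, to finding the least fixed point, counting fixed points, and deciding whether the fixed point is unique. The problem $TARSKI(n,k)$ itself may have several correct answers. Call a single-valued problem $\sigma$ on the monotone self-maps of $\Lat$ a \emph{selector} if $\sigma(f)$ is always a fixed point of $f$. Algorithms that compute a selector with bounded error are known as pseudo-deterministic. Let $D(n,k)$ be the deterministic query complexity of $TARSKI(n,k)$.

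\begin{corollary}\label{cor:selector}
For $n\ge2$, every selector $\sigma$ satisfies
\[
D(n,k)=O\bigl(k^3\log n\cdot\min\{R(\sigma)^3,\;Q(\sigma)^4,\;C(\sigma)^3\}\bigr).
\]
For each fixed $k\ge3$, every selector has $C(\sigma)=\Omega_k\bigl((\log n)^{(\lceil\log_2k\rceil-2)/6}\bigr)$.
\end{corollary}

The second statement uses the lower bound of \cite{CGLRY26}. It says that although one query verifies a fixed point, no canonical choice of fixed point can always be verified with $\operatorname{poly}(k,\log n)$ queries.

This has a consequence for reductions. Chen, Li, and Yannakakis \cite{CLY23} reduced $TARSKI(n,k)$ to the case of a unique fixed point, by building the new instance in response to the solver's queries. We show that an efficient deterministic reduction cannot fix the instance in advance.

\begin{definition}[Static reduction]\label{def:static}
Fix a finite set $Y$. A \emph{static reduction of cost $t$} assigns to every monotone $f:\Lat\to\Lat$ a map $h_f:Y\to Y$ with exactly one fixed point $u_f$. It comes with two deterministic procedures, each making at most $t$ queries to $f$. The first computes $h_f(u)$ for any given $u\in Y$. The second, given $u_f$, returns a fixed point of $f$.
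\end{definition}

\begin{corollary}\label{cor:static}
For each fixed $k\ge3$, every static reduction has cost $\Omega_k\bigl((\log n)^{(\lceil\log_2k\rceil-2)/6}\bigr)$. In particular, the cost cannot be bounded by a polynomial in $k$ and $\log n$.
\end{corollary}

\paragraph{Idea of the proof.}
The classical arguments flip several sensitive blocks of an input at once, which can destroy monotonicity. Polynomial degree alone does not help either, since a problem of degree $2$ on monotone functions can need $\Omega(N)$ randomized queries (Section~\ref{sec:degree}).

We measure progress by the number of \emph{active sets}. These are the sets of input bits that can be flipped independently somewhere inside the promise, with a nonzero mixed difference of $P$ there. For each query, consider the answer that eliminates fewer active sets. The key observation is that these pessimistic answers together form a legal input $g$. A fast randomized or quantum algorithm must distinguish $g$ from all inputs with a different output. From this we extract a query that eliminates many active sets whatever its answer. Finally, Huang's theorem limits how many active sets there are to begin with.

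\subsection{Related Work}

\paragraph{Tarski fixed points.}
Randomized lower bounds for $TARSKI(n,k)$ were given in \cite{EPRY20,BPR24,BPR25}. The first superpolynomial one is due to Chen, Gao, Li, Rubinstein, and Yannakakis \cite{CGLRY26}, and a quasipolynomial algorithm appears in \cite{CGLY26}. Quantum lower bounds are proved in \cite{Phi26,LMYZ26}, and sharper deterministic ones in \cite{Zol26}. Polynomially many queries suffice for $\ell_\infty$-contractions \cite{CLY24} and for nested fixed points on the hypercube \cite{Nest26}. For the related problem of local search, Santha and Szegedy \cite{SS04} related the classical and quantum query complexities.

\paragraph{Speedups under a promise.}
For total functions, Beals et al.\ \cite{BBCMW01} proved $D=O(Q^6)$. The exponent was lowered to $4$ in \cite{ABKRT21}, which is optimal \cite{ABBLSS17}. The consequence of Nisan's theorem for pseudo-deterministic search was noted in \cite{GGR13}.

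Superpolynomial quantum speedups are also ruled out for problems with enough symmetry \cite{AA14,BCGKPW20}. Closest to our setting, Ben-David \cite{Ben16} ruled them out for every problem whose promise is an orbit of the symmetric group. For an arbitrary promise $S$, the known simulations lose a factor of $\log|S|$ \cite{SG04,AB16}. For monotone functions on $\{0,1\}^k$, this factor is exponential in $k$. We know of no earlier polynomial relation covering all problems on monotone oracles.

\paragraph{Techniques.}
Lemma~\ref{lem:block} adapts the observation of Nisan and Smolensky that a monomial of top degree contains a sensitive block (see \cite{BdW02}). Midrij\=anis \cite{Mid04} used it to bound $D$ by degree times block sensitivity, and \cite{ABKRT21} combined his bound with Huang's theorem \cite{Hua19}. Guessing the least informative answers is the halving method of exact learning \cite{Heg95,SG04}; the balanced points of \cite{CLY24} play a similar role. Fractional certificates come from \cite{Aar08,Tal13}, and fractional hitting sets were used to eliminate monomials greedily in \cite{KLMY21}. Lemmas~\ref{lem:median} and~\ref{lem:helly} are standard facts about median graphs \cite{BC08}. The example in Theorem~\ref{thm:tight}(a) uses the Bernstein--Vazirani algorithm \cite{BV97} to read an address, as in \cite{AdW14}.

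\section{Properties of median promises}

In this section we isolate the two features of monotone functions that we need, and then define active sets.

Let $S\subseteq\{0,1\}^N$ be nonempty. For $B\subseteq[N]$, write $x^B$ for $x$ with the coordinates in $B$ flipped, and $x^q$ for $x^{\{q\}}$. A \emph{literal} is a pair $\ell=(q,c)\in[N]\times\{0,1\}$. It is satisfied by $x$ if $x_q=c$, and its negation is $\neg\ell=(q,1-c)$. Two literals, possibly equal, are \emph{compatible} if some $x\in S$ satisfies both.

\begin{definition}[Median promise]
The set $S$ is a \emph{median promise} if:
\begin{enumerate}
\item[(M1)] the coordinatewise majority of any three members of $S$ is in $S$; and
\item[(M2)] for all $x,y\in S$, one can go from $x$ to $y$ inside $S$ by flipping the coordinates where they differ, one at a time.
\end{enumerate}
\end{definition}

Both conditions are inherited by the members of $S$ that satisfy a given literal, provided there are any. Call two distinct coordinates $p,q$ \emph{twins} if neither is constant on $S$ but $x_p\oplus x_q$ is.

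\begin{lemma}\label{lem:median}
The solution set of a satisfiable 2-CNF formula satisfies (M1). A set that satisfies (M1) and has no twins is a median promise. In particular, the monotone Boolean functions on a finite poset form a median promise.
\end{lemma}

\begin{proof}
If three assignments satisfy a clause with at most two literals, then two of them satisfy the same literal, and so does their majority. This gives (M1).

For (M2), it suffices to find the first step from $x$ towards $y\ne x$. Among the $z\in S\setminus\{x\}$ that differ from $x$ only where $y$ does, take one closest to $x$. Suppose $z$ differs from $x$ at two coordinates $p$ and $q$. These are not twins, so some $w\in S$ differs from $x$ at exactly one of them. The majority of $x,z,w$ differs from $x$ exactly where both $z$ and $w$ do. It is therefore distinct from $x$ and closer to $x$ than $z$ is, a contradiction.

Monotonicity is expressed by the clauses $x_p\Rightarrow x_q$ for $p\le q$. Given distinct $p,q$, we may assume $p\not\le q$. Then $x_p\oplus x_q$ is $0$ for the zero function and $1$ for the indicator of $\{v:v\ge p\}$. So there are no twins.
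\end{proof}

For the rest of this section, $S$ is a median promise and $P$ is a single-valued problem on $S$.

\begin{lemma}\label{lem:helly}
If every two literals of a set $\Lambda$ are compatible, then some $x\in S$ satisfies all of $\Lambda$.
\end{lemma}

\begin{proof}
We use induction on $|\Lambda|$; the case $|\Lambda|\le2$ is immediate. Otherwise take distinct $\ell_1,\ell_2,\ell_3\in\Lambda$ and, for each $i$, a member of $S$ satisfying $\Lambda\setminus\{\ell_i\}$. The majority of these three members satisfies $\Lambda$.
\end{proof}

Assign to the possible outputs $\omega$ of $P$ linearly independent real vectors $e_\omega$.

\begin{definition}[Active sets]
A set $A\subseteq[N]$ is \emph{free} at $x$ if $x^B\in S$ for all $B\subseteq A$. In that case, let
\[
\Delta_A(x)=\sum_{B\subseteq A}(-1)^{|B|}\,e_{P(x^B)}.
\]
The set $A$ is \emph{active} if it is free at some $x$ with $\Delta_A(x)\ne0$. Let $\alpha(P)$ be the number of active sets.

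A literal \emph{fixes} a coordinate $a$ if it is incompatible with $(a,0)$ or with $(a,1)$. It \emph{kills} $A$ if it fixes some element of $A$.
\end{definition}

If $q\notin A$ and $A\cup\{q\}$ is free at $x$, then
\begin{equation}\label{eq:diff}
\Delta_{A\cup\{q\}}(x)=\Delta_A(x)-\Delta_A(x^q).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The empty set is active, and every subset of an active set is active.
\item[(b)] If $P$ is not constant, then some singleton is active.
\item[(c)] Let $P'$ be the restriction of $P$ to the members of $S$ that satisfy a literal $\ell$. Every active set of $P'$ is an active set of $P$ that $\ell$ does not kill.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\Delta_\emptyset(x)=e_{P(x)}\ne0$ and \eqref{eq:diff}. For (b), use (M2) to join two inputs with different outputs; the output changes at some step. For (c), suppose $A$ is free at $x$ within the restricted promise. Then it is free at $x$ within $S$, with the same $\Delta_A(x)$. The inputs $x^B$ show that $\ell$ is compatible with both values of each $a\in A$.
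\end{proof}

The next lemma shows that a maximal active set gives a way to change the output starting from \emph{any} input, even one at which the set is not free.

\begin{lemma}\label{lem:block}
Let $A\neq\emptyset$ be an inclusion-maximal active set and let $g\in S$. There exists $y\in S$ with $P(y)\ne P(g)$ such that, whenever $y_q\ne g_q$, the literal $(q,g_q)$ kills $A$.
\end{lemma}

\begin{proof}
Choose $x$ at which $A$ is free and $\Delta_A(x)\ne0$. Call a literal \emph{harmless} if it does not kill $A$. The inputs $x^B$ with $B\subseteq A$ show that $(q,x_q)$ is harmless for every $q\notin A$. We first note that
\begin{equation}\label{eq:free}
\text{if $w\in S$ and $(q,w_q)$ is harmless for all $q\notin A$, then $A$ is free at $w$.}
\end{equation}
Indeed, take $B\subseteq A$ and two literals satisfied by $w^B$. If both lie outside $A$, they are satisfied by $w$. If both lie in $A$, they are compatible because $A$ is free at $x$. If exactly one lies in $A$, they are compatible because the other is harmless. So $w^B\in S$ by Lemma~\ref{lem:helly}.

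Let $K=\{q\notin A:(q,g_q)\text{ kills }A\}$. Then $x_q\ne g_q$ for all $q\in K$. Define
\[
z_q=\begin{cases}x_q&\text{if }q\in A\cup K,\\ g_q&\text{otherwise.}\end{cases}
\]
All literals of $z$ outside $A$ are harmless. To see that $z\in S$, we check that its literals are pairwise compatible. Two literals inside $A\cup K$ are satisfied by $x$, and two outside are satisfied by $g$. For $q\notin A\cup K$ and $p\in A\cup K$ there are two cases.
\begin{description}
\item[Case 1: $p\in A$.] The harmless literal $(q,g_q)$ is compatible with $(p,x_p)$.
\item[Case 2: $p\in K$.] The literal $(p,g_p)$ is incompatible with some $(a,c)$, where $a\in A$. As $(q,g_q)$ is harmless, some $w\in S$ has $w_q=g_q$ and $w_a=c$. Then $w_p\ne g_p$, so $w_p=x_p$. Thus $w$ satisfies both literals.
\end{description}
Hence $z\in S$ by Lemma~\ref{lem:helly}.

Now join $x$ to $z$ by a path as in (M2). It flips no coordinate of $A$, and every literal along it is a literal of $x$ or of $z$. By \eqref{eq:free}, the set $A$ is free at every point of the path. If $w$ and $w^q$ are consecutive points, then $A\cup\{q\}$ is free at $w$. It is not active, by maximality, so \eqref{eq:diff} gives $\Delta_A(w)=\Delta_A(w^q)$. Therefore $\Delta_A(z)=\Delta_A(x)\ne0$.

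Since $A\ne\emptyset$, it follows that $P$ is not constant on $\{z^B:B\subseteq A\}$. Choose $y$ in this set with $P(y)\ne P(g)$. It differs from $g$ only within $A\cup K$. For $q\in K$, the literal $(q,g_q)$ kills $A$ by definition. For $q\in A$, it fixes $q$ itself.
\end{proof}

\section{Upper bounds}

\subsection{A deterministic algorithm for median promises}

The following standard definition applies to any promise, with Boolean or non-Boolean values. A \emph{fractional certificate} at $g\in S$ assigns weights $\gamma_q\ge0$ to the possible queries so that
\[
\sum_{q\,:\,y_q\ne g_q}\gamma_q\ge1\qquad\text{for every $y\in S$ with }P(y)\ne P(g).
\]
Let $\FC(P)$ be the maximum over $g$ of the least total weight of a fractional certificate at $g$. Restricting the promise cannot increase $\FC$, and $\FC(P)\geq 1$ unless $P$ is constant. The next lemma is well known; see \cite{Aar08}.

\begin{lemma}\label{lem:fc}
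We have $\FC(P)\le\min\{C(P),\,3R(P),\,36Q(P)^2\}$.
\end{lemma}

\begin{proof}
The indicator of a certificate is a fractional certificate. For the other two bounds, fix $g$. Given $y$ with $P(y)\ne P(g)$, let $B$ be the set where $y$ and $g$ differ.

A randomized algorithm outputs $P(g)$ with probability at least $2/3$ on $g$, and at most $1/3$ on $y$. So on input $g$ it queries an element of $B$ with probability at least $1/3$. Take $\gamma_q$ to be three times the probability that it queries $q$ on input $g$.

For a quantum algorithm with $T=Q(P)$ queries, let $\mu_{t,q}$ be the squared amplitude on $q$ in its $t$-th query on input $g$. Put $\mu_q=\sum_t\mu_{t,q}$, so that $\sum_q\mu_q\le T$. The final states on $g$ and $y$ are at Euclidean distance at least $1/3$. The hybrid argument \cite{BBBV97} and the Cauchy--Schwarz inequality give
\[
\frac13\le2\sum_{t=1}^T\Bigl(\sum_{q\in B}\mu_{t,q}\Bigr)^{1/2}\le2\Bigl(T\sum_{q\in B}\mu_q\Bigr)^{1/2}.
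\]
Take $\gamma_q=36T\mu_q$.
\end{proof}

Now let $S$ be a median promise, and let $\kappa(\ell)$ be the number of active sets killed by the literal $\ell$. We show that the answers that kill the fewest sets are consistent with each other.

\begin{lemma}\label{lem:guess}
There exists $g\in S$ such that $\kappa(q,g_q)\le\kappa(q,1-g_q)$ for all $q\in[N]$.
\end{lemma}

\begin{proof}
Fix $x\in S$. For each $q$, choose the literal on $q$ with the smaller value of $\kappa$, and choose $(q,x_q)$ in case of a tie. By Lemma~\ref{lem:helly}, it suffices to show that any two chosen literals $\ell,\ell'$ are compatible.

Suppose they are not. Then every member of $S$ that satisfies $\ell$ also satisfies $\neg\ell'$. So $\ell$ fixes every coordinate that $\neg\ell'$ fixes, and $\kappa(\ell)\ge\kappa(\neg\ell')$. The same holds with $\ell$ and $\ell'$ exchanged. Therefore
\[
\kappa(\ell)\ge\kappa(\neg\ell')\ge\kappa(\ell')\ge\kappa(\neg\ell)\ge\kappa(\ell).
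\]
Equality holds throughout, so both choices were ties. But then $x$ satisfies both literals, a contradiction.
\end{proof}

\begin{lemma}\label{lem:query}
If $P$ is not constant, then there is a coordinate $q$ such that both $\kappa(q,0)$ and $\kappa(q,1)$ are at least $\alpha(P)/(2\,\FC(P))$.
\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{lem:guess}, and a fractional certificate $\gamma$ at $g$ of total weight at most $\FC(P)$. For each active set $A$, choose a maximal active set $\widehat A\supseteq A$. It is nonempty by Lemma~\ref{lem:basic}(b). By Lemma~\ref{lem:block}, the coordinates $q$ for which $(q,g_q)$ kills $\widehat A$ have total weight at least $1$.

Summing over $A$ and averaging over $q$, we find a literal $\ell=(q,g_q)$ that kills $\widehat A$ for at least $\alpha(P)/\FC(P)$ active sets $A$. We split these sets into two groups.
\begin{itemize}
\item The sets $A$ that $\ell$ kills. There are at most $\kappa(\ell)$ of them.
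\item The sets $A$ that $\ell$ does not kill. For each, pick $a\in\widehat A$ fixed by $\ell$. The set $A\cup\{a\}$ is active by Lemma~\ref{lem:basic}(a), and $\ell$ kills it. We can recover $A$ from it by deleting its only element fixed by $\ell$. So this group also has at most $\kappa(\ell)$ members.
\end{itemize}
Thus $2\kappa(\ell)\ge\alpha(P)/\FC(P)$. Finally, $\kappa(\neg\ell)\ge\kappa(\ell)$ by the choice of $g$.
\end{proof}

\begin{proposition}\label{prop:alg}
Every single-valued problem $P$ on a median promise satisfies
\[
D(P)\le\bigl\lceil2\,\FC(P)\ln\alpha(P)\bigr\rceil.
\]
\end{proposition}

\begin{proof}
The algorithm maintains the set of inputs consistent with the answers so far, which is a median promise. If $P$ is constant on this set, it returns that value. Otherwise it applies Lemma~\ref{lem:query} to the restricted problem and queries the resulting coordinate.

By Lemma~\ref{lem:basic}(c), each query multiplies the number of active sets by at most $1-1/(2\,\FC(P))$. After the stated number of queries, only the empty set is active. The restricted problem is then constant by Lemma~\ref{lem:basic}(b).
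\end{proof}

\subsection{Upper bounds for Boolean-valued functions}

It remains to count active sets. We use two results about total functions. Here $\deg(b)$ is the degree of the real multilinear polynomial representing $b$.

\begin{lemma}[\cite{Hua19,ABKRT21}]\label{lem:huang}
Let $b:\{0,1\}^m\to\{0,1\}$. There is an input at which at least $\sqrt{\deg(b)}$ single-bit flips change the value of $b$. Moreover, $\deg(b)=O(Q(b)^2)$.
\end{lemma}

Call $q$ \emph{sensitive} at $x\in S$ if $x^q\in S$ and $P(x^q)\ne P(x)$.

\begin{lemma}\label{lem:size}
For every active set $A$, there is an input in $S$ at which at least $\sqrt{|A|}$ elements of $A$ are sensitive. Moreover, $|A|\le\FC(P)^2$ and $|A|=O(Q(P)^2)$.
\end{lemma}

\begin{proof}
Choose $x$ with $\Delta_A(x)\ne0$, and an output $\omega$ such that $e_\omega$ has a nonzero coefficient in $\Delta_A(x)$. Define a total Boolean function on the subsets $B\subseteq A$ by setting $b(B)=1$ if and only if $P(x^B)=\omega$. Then $\sum_B(-1)^{|B|}b(B)\ne0$, so $\deg(b)=|A|$.

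An algorithm for $P$ also computes $b$, and a flip that changes $b$ changes $P$. Lemma~\ref{lem:huang} gives the first and last claims. A sensitive coordinate has weight at least $1$ in every fractional certificate at that input, which gives $\sqrt{|A|}\le\FC(P)$.
\end{proof}

Counting all subsets of this size costs a factor of $\log N$ in $\ln\alpha(P)$. For randomized algorithms we can avoid this factor, by using runs of the algorithm to describe the active sets.

\begin{lemma}\label{lem:count}
We have $\ln\alpha(P)=O(R(P)^2)$.
\end{lemma}

\begin{proof}
Let $T=R(P)$. We may assume $T\ge1$, since otherwise $P$ is constant and $\alpha(P)=1$. View an optimal algorithm as a distribution over decision trees of depth at most $T$ that never repeat a query along a path.

Generate a random set $U\subseteq[N]$ as follows. Draw a tree, walk from its root to a leaf using fair coin flips as answers, and keep each coordinate queried on the way with probability $1/2$. Put $\eta=4^{-T}/5$. We claim that every nonempty active set $A$ satisfies
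\begin{equation}\label{eq:piece}
\Pr\bigl[U\subseteq A\text{ and }|U|\ge\sqrt{|A|}/6\bigr]\ge\eta.
\end{equation}
By Lemma~\ref{lem:size}, there are $x\in S$ and a set $E\subseteq A$ of at least $\sqrt{|A|}$ coordinates sensitive at $x$. On input $x$, each element of $E$ is queried with probability at least $1/3$. The queried fraction of $E$ thus has mean at least $1/3$, so it is at least $1/6$ with probability at least $1/5$.

Fix a tree for which this happens. The walk follows the path of $x$ with probability at least $2^{-T}$. It then keeps exactly the queried elements of $E$ with probability at least $2^{-T}$. This proves \eqref{eq:piece}.

When the event in \eqref{eq:piece} occurs, the set $A\setminus U$ is active and
\[
\sqrt{|A\setminus U|}\le\sqrt{|A|}-\frac{|U|}{2\sqrt{|A|}}\le\sqrt{|A|}-\frac1{12}.
\]
Also $\sqrt{|A|}\le3T$ by Lemmas~\ref{lem:fc} and~\ref{lem:size}. Take independent copies $U_1,\ldots,U_{36T}$ of $U$, and apply \eqref{eq:piece} repeatedly to the part of $A$ not yet covered. With probability at least $\eta^{36T}$, the set $A$ equals $U_1\cup\cdots\cup U_j$ for some $j\in\{0,\ldots,36T\}$. This also holds for $A=\emptyset$.

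Each outcome of the experiment produces at most $36T+1$ sets of this form. Summing over the active sets gives $\alpha(P)\,\eta^{36T}\le36T+1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As long as $S$ has twins, delete one of the two coordinates. This preserves (M1). It does not change $D$, $R$, or $Q$, because a query to the deleted coordinate can be replaced by a query to its twin. By Lemma~\ref{lem:median}, we may therefore assume that $S$ is a median promise.

Proposition~\ref{prop:alg}, together with Lemmas~\ref{lem:fc} and~\ref{lem:count}, gives $D(P)=O(R(P)\cdot R(P)^2)$. By Lemma~\ref{lem:size}, we have $\alpha(P)\le(N+1)^{O(Q(P)^2)}$. So Proposition~\ref{prop:alg} and Lemma~\ref{lem:fc} also give $D(P)=O(Q(P)^2\cdot Q(P)^2\log N)$.
\end{proof}

\subsection{Upper bounds for the $k$-dimensional grid of side length $n$}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
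Assume that $P$ is not constant. Encode $f:X\to\Lat$ by bits indexed by triples $(v,i,j)\in X\times[k]\times[n-1]$, where the bit $(v,i,j)$ is $1$ if and only if $f_i(v)\ge j$. Order the triples by
\[
(u,i,j)\le(v,i',j')\iff u\le v,\quad i=i',\quad\text{and}\quad j\ge j'.
\]
The encodings of the monotone maps $f$ are exactly the monotone Boolean functions on this poset. They form a median promise with $N=k(n-1)|X|$ bits. Let $P'$ be the problem $P$ with queries to these bits. One query to $f$ answers a bit query, so $D(P)\le D(P')$.

\emph{Fractional certificates.} Let $\gamma$ be a fractional certificate for $P$ at $g$. For each $v$ and $i$, give weight $\gamma_v$ to the bits $(v,i,g_i(v))$ and $(v,i,g_i(v)+1)$, whenever they exist. If $f(v)\ne g(v)$, then the two encodings differ in one of these at most $2k$ bits. Hence $\FC(P')\le2k\,\FC(P)$.

\emph{Active sets.} Let $A$ be active for $P'$. Two bits with the same $v$ and $i$ cannot be flipped independently, so $A$ contains at most $k$ bits for each $v$. Keep one bit for each $v$ that occurs. This gives an active set $A'$ with $|A'|\ge|A|/k$.

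Form the total function $b$ of degree $|A'|$ as in the proof of Lemma~\ref{lem:size}. Each input bit of $b$ affects $f$ at a single point, and different bits affect different points. A quantum query to $f$ can thus be simulated by two queries to the input of $b$, so $Q(b)\le2Q(P)$. Likewise, the flips that change $b$ at a given input correspond to distinct points, each of weight at least $1$ in any fractional certificate for $P$ there. By Lemma~\ref{lem:huang},
\[
|A|\le k|A'|=O\bigl(k\min\{\FC(P)^2,Q(P)^2\}\bigr).
\]

Since $N+1\le kn|X|$, Proposition~\ref{prop:alg} now yields
\[
D(P)=O\bigl(k^2\log(kn|X|)\cdot\FC(P)\cdot\min\{\FC(P)^2,Q(P)^2\}\bigr).
\]
Lemma~\ref{lem:fc} completes the proof.
\end{proof}

The two corollaries use the following result.

\begin{lemma}[\cite{CGLRY26}]\label{lem:cglry}
For each fixed $k\ge3$, we have $D(n,k)=\Omega_k\bigl((\log n)^{\lceil\log_2k\rceil/2}\bigr)$.
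\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:selector}]
An algorithm for a selector $\sigma$ solves $TARSKI(n,k)$, so $D(n,k)\le D(\sigma)$. Theorem~\ref{thm:grid} gives the first statement. In particular, $C(\sigma)^3=\Omega(D(n,k)/(k^3\log n))$, and Lemma~\ref{lem:cglry} gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
Given a static reduction of cost $t$, let $\sigma(f)$ be the output of its second procedure on $u_f$. This is a selector. Consider the at most $2t$ points at which the two procedures query $f$ when run on $u_f$.

Suppose a monotone $f'$ agrees with $f$ at these points. Then $h_{f'}(u_f)=h_f(u_f)=u_f$, so $u_{f'}=u_f$ by uniqueness. The second procedure then behaves identically on $f$ and $f'$, so $\sigma(f')=\sigma(f)$. Thus $C(\sigma)\le2t$, and Corollary~\ref{cor:selector} applies. The exponent of $\log n$ is unbounded as $k$ grows, which rules out a polynomial bound.
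\end{proof}

\section{Lower bounds}

In this section we prove Theorem~\ref{thm:tight}, and then show that degree alone does not control query complexity on monotone functions.

\subsection{The quantum bound is nearly tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(a)]
The poset has three layers. The middle layer is $W=\{0,1\}^m$. For each $s\in\{0,1\}^m$, there is an element $s^-$ in the bottom layer and an element $s^+$ in the top layer. The order is generated by
\[
s^-<w\ \text{ if }\langle s,w\rangle=1,\qquad\qquad w<s^+\ \text{ if }\langle s,w\rangle=0,
\]
where $w\in W$ and inner products are taken modulo $2$. For a monotone $f$, let $G(f)=1$ if and only if there is an $s$ with $f(s^-)=1$ and $f(s^+)=0$.

If such an $s$ exists, monotonicity forces $f(w)=\langle s,w\rangle$ for all $w\in W$. The Bernstein--Vazirani algorithm \cite{BV97} then finds $s$ with certainty, using one query. So run this algorithm, and test its output $s$ by querying $s^-$ and $s^+$. If $G(f)=0$, the test fails for every $s$. This computes $G$ without error using three queries.

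For the lower bound, define $f_s$ by setting $f_s(w)=\langle s,w\rangle$ on $W$, $f_s(t^-)=1$ exactly for $t=s$, and $f_s(t^+)=0$ exactly for $t=s$. This function is monotone, and $s^-$ is sensitive at it. A randomized algorithm must therefore draw a tree containing the query $s^-$ with probability at least $1/3$, for each of the $2^m$ choices of $s$. A tree of depth $T$ has fewer than $2^T$ query nodes. Hence $2^{R(G)}\ge2^m/3$, which gives $R(G)\ge m-2$. The same count shows that $D(G)>m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(b)]
By \cite{ABBLSS17}, there are total Boolean functions $F$ with $q=Q(F)$ arbitrarily large and $D(F)\ge q^4/\operatorname{polylog}(q)$. Suppose $F$ has $r$ input bits. On the disjoint union of $r$ copies of the poset from part (a), define
\[
P(f^1,\ldots,f^r)=F\bigl(G(f^1),\ldots,G(f^r)\bigr).
\]
The algorithm for $G$ is exact, so it can be run coherently and then reversed. This simulates a query to the input of $F$ with six queries, and gives $Q(P)\le6q$.

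For $D(P)$ we use the standard adversary for compositions. Since $D(G)>m$, the first $m$ queries to any copy can be answered so that both values of $G$ remain possible. When a copy receives its next query, the adversary obtains the corresponding bit from an optimal adversary for $F$. It then commits to a function on that copy that is consistent with the earlier answers and has this value of $G$.

The value of $P$ stays undetermined until $D(F)$ copies are committed. Thus $D(P)\ge(m+1)D(F)$. Take $m=\lfloor\log_2(N/(3r))\rfloor$, which is at least $\frac12\log_2N$ for all sufficiently large $N$.
\end{proof}

\subsection{Clauses of width three}

\begin{proof}[Proof of Theorem~\ref{thm:tight}(c)]
Let $M$ be a uniformly random $8r\times r$ matrix over $\mathbb F_2$. For a fixed $z\ne0$, Hoeffding's inequality shows that $Mz$ has fewer than $2r$ ones with probability at most $e^{-r}$. By a union bound, we can fix $M$ so that $Mz$ has at least $2r$ ones for every $z\ne0$.

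The variables are $z_1,\ldots,z_r$ and the partial sums $y_{j,i}=\sum_{i'\le i}M_{j,i'}z_{i'}$, for $j\in[8r]$ and $i\in[r]$. So $N=r+8r^2$. The equations $y_{j,i}=y_{j,i-1}+M_{j,i}z_i$, where $y_{j,0}$ stands for $0$, involve at most three variables each. They can therefore be written as a 3-CNF formula. Let $P=1$ if and only if $z\ne0$.

Querying four independent random entries $y_{j,r}$ of $Mz$ detects a nonzero $z$ with probability at least $1-(3/4)^4>2/3$. On the other hand, every variable is a linear form in $z$. After fewer than $r$ queries, all answered with $0$, both $z=0$ and some $z\ne0$ remain possible. Hence $D(P)\ge r$.
\end{proof}

\subsection{A hard problem of degree two}\label{sec:degree}

Take the poset on $a_1,\ldots,a_m,b_1,\ldots,b_m$ in which $a_i<b_j$ whenever $i\ne j$. A monotone $f$ has at most one index $j$ with $f(a_j)=1$ and $f(b_j)=0$. Therefore
\[
P(f)=\sum_{j=1}^mf(a_j)\bigl(1-f(b_j)\bigr)
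\]
is a Boolean-valued polynomial of degree $2$ on the promise.

Let $g$ be $0$ on every $a_j$ and $1$ on every $b_j$. Flipping any one of the $m$ disjoint pairs $\{a_j,b_j\}$ preserves monotonicity and changes $P$. So $\FC(P)\ge m$, and $R(P)\ge m/3$ by Lemma~\ref{lem:fc}. For total functions, degree and query complexity are polynomially related \cite{BdW02}; this example shows that the relation fails for monotone oracles.

\section{Discussion}

Our results do not settle how much randomness helps for $TARSKI(n,k)$ when different runs may return different fixed points. No such theorem can hold for all search problems on monotone functions. On an antichain of size $N$, estimating the fraction of ones to within $1/10$ takes $O(1)$ randomized queries but $\Omega(N)$ deterministic ones. An answer for $TARSKI(n,k)$ will therefore have to use the structure of fixed points. We also do not know whether the exponent $3$ in Theorem~\ref{thm:main} is optimal, or whether the factor $k^2$ in Theorem~\ref{thm:grid} can be removed.

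\end{document}
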